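# How Much Malice Can a Truthful Mechanism for Distributed Optimisation Deter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under VCG payments an agent can lower another agent's payoff at no cost to itself, even if its gradients are checked for convexity. We study how expensive such attacks can be made by a mechanism that is truthful in expectation and has inefficiency of order $\varepsilon$. When reports are fixed in advance, one randomly weighted run of any exact optimisation algorithm suffices.

For $N$ agents with $\mu$-strongly convex, $L$-Lipschitz costs, harming one agent by $h$ then costs $\Omega(\varepsilon h\mu N/L^2)$ per unit of harm. For arbitrary outcome sets and victims with unit stakes, harming $k$ agents by $h\ge4\varepsilon$ on average costs $\Omega(h\min\{\varepsilon,\sqrt{\varepsilon/k}\})$ per unit, whatever the numbers of agents and outcomes.

For small $\varepsilon$ and $h$ we prove matching worst-case limits. They hold for all truthful mechanisms in the first setting in dimension at least $N/2$, and in the second when $k\le1/\varepsilon$. For larger $k$ they hold for randomised affine minimisers. For strongly convex costs, a second mechanism deters time-varying manipulation by any one agent, at the optimal order for fixed $N$.

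## 1. Introduction

Distributed optimisation algorithms rely on the agents to use their true costs. An agent that substitutes another cost function cannot be told apart from an honest one (Sundaram and Gharesifard, 2019), so the substitution has to be made unprofitable. Parkes and Shneidman (2004) and Tanaka et al. (2017) achieve this with distributed versions of the Vickrey–Clarke–Groves (VCG) mechanism. Chen and Wang (2026) design incentives against gradient manipulation in distributed stochastic gradient descent.

Zhong and Angeli (2025) point out that payments give a malicious agent a new weapon. VCG needs $N$ auxiliary optimisation runs whose results are never implemented, and lying in them changes only the other agents' bills. Their DeVCG-G mechanism checks that each agent's gradients in all runs fit one convex function. Assuming that agents never risk triggering the check, they bound the harm enough to preserve participation. A simulation suggests more, namely that malice hurts the attacker. This does not hold in general: Section 2.3 gives an attack that passes the check and costs nothing. It leads to the question of how high a price any mechanism can put on malice.

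Spite in auctions is studied by Brandt and Weiß (2002) and Morgan et al. (2003). Paes Leme et al. (2023) and Aradhye et al. (2025) treat it as a secondary goal. The ratio of harm to cost is called the griefing factor by Buterin (2017). The closest result is that of Fiat et al. (2013). For single-parameter bidders, they mix VCG with a lottery that audits one random agent and makes every lie costly. Such an audit is shared among the agents, and for general costs it would also be shared among the outcomes. We avoid both losses by making a lie costly only to the extent that it causes harm.

Our first mechanism uses an idea of Babaioff et al. (2013, 2015): rescale the reports at random, and compute each payment from the agent's own value of the realised outcome. Wilkens and Sivan (2015) drop agents at random. Both aim to save calls to the optimiser. We combine the two randomisations, and what is new is their effect on malice and its optimality. The contributions are as follows.

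1. We give a single-run mechanism that is truthful in expectation, encourages participation and has no expected deficit. The attacker's loss is at least quadratic in the harm, for strongly convex costs and, above $4\varepsilon$ per victim, for arbitrary costs (Theorems 1–3).
2. For smooth strongly convex costs with interior minimisers, we bound the error at every equilibrium when all agents are malicious (Theorem 4).
3. For strongly convex costs, we obtain a quadratic bound against unilateral time-varying manipulation, with worse dependence on $N$ (Theorem 5).
4. We prove matching limits, for all truthful mechanisms with one or few victims (Theorem 6) and for randomised affine minimisers with many victims (Theorem 7). Neither restricts the payments.

## 2. Problem Formulation

### 2.1 Basic notation and notions

We write $f=(f_i,f_{-i})$ for a profile of functions and $F=\sum_if_i$. The *stake* of agent $i$ is $\max f_i-\min f_i$. The letters $c$ and $C$ denote positive absolute constants. All mechanisms are assumed measurable.

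### 2.2 Problem setup

There are $N\ge2$ agents, and the social problem is $\min_{x\in\mathcal X}F(x)$. Costs and reports belong to a class $\mathcal V$, given by one of two alternative assumptions.

**Assumption 1 (Strongly Convex Costs).** $\mathcal X\subset\mathbb R^n$ is compact and convex, and $\mathcal V$ consists of the $\mu$-strongly convex, $L$-Lipschitz functions on $\mathcal X$. We put $b=L^2/(\mu N)$, which is the scale of a VCG payment.

**Assumption 2 (Arbitrary Costs).** $\mathcal X$ is a compact metric space, and $\mathcal V$ consists of all continuous functions $f_i\le0$. We call $-f_i$ the *benefit*.

A mechanism maps reports $v\in\mathcal V^N$ to a random outcome $x$ and payments $p_i$. The payoff of agent $i$ is $-\mathbb E[f_i(x)+p_i]$. We denote it by $U_i(f)$ when $v=f$.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if reporting $f_i$ maximises this expected payoff, whatever the other reports are.

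**Definition 2 (Efficiency).** A mechanism is *$\varepsilon$-efficient* if, under truthful reports, $\mathbb EF(x)-\min F$ is always at most $\varepsilon L^2/\mu$ (Assumption 1) or $\varepsilon|\min F|$ (Assumption 2).

Suppose that the cost of agent $j$ depends on a parameter $a$ only through a term $-a\phi(x)$. In a truthful mechanism $U_j$ is then convex in $a$, with subgradient $\mathbb E_a\phi(x)$ (Rochet, 1987). Hence
$$U_j(a_1)-U_j(a_0)=\int_{a_0}^{a_1}\mathbb E_a\phi(x)\,da.\tag{1}$$

### 2.3 VCG mechanism

VCG selects a minimiser $x$ of $\sum_iv_i$ and charges $p_j=\sum_{i\ne j}v_i(x)-\min\sum_{i\ne j}v_i$. Take $\mathcal X=[-1,1]$ and
$$f_1=x^2+|x|,\qquad f_2=x^2-x,\qquad v_1=x^2+x.\tag{2}$$
The outcome is $0$ whether agent 1 reports $f_1$ or $v_1$, so its payoff is the same. The payment of agent 2 rises from $0$ to $1/4$. Since $v_1$ is one convex function used in every run, no convexity check detects the lie.

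## 3. Truthful Mechanism Design

### 3.1 Malicious manipulation

**Definition 3 (Attack).** An *attack* consists of a true profile, a false report by one agent $i$, and a set $J\not\ni i$ of victims. All other agents report truthfully. The *loss* $\ell$ is the decrease in the payoff of $i$. The *harm* $H$ is the decrease in the total payoff of $J$. Under Assumption 2 we fix the unit of money by requiring each victim's stake to be at most 1. Other stakes are unrestricted.

**Definition 4 (Deterrence Threshold).** For $h>0$,
$$\gamma^*(k,h)=\inf\{\ell/H:\ \text{attacks with }|J|\le k\text{ and }H\ge kh\}.$$

An agent willing to pay less than $\gamma^*(k,h)$ per unit of harm prefers honesty to every such attack. An agent willing to pay more prefers some such attack to honesty. Example (2) shows that $\gamma^*(1,1/4)=0$ for VCG.

### 3.2 A mechanism for time-invariant manipulation

Both mechanisms have a parameter $0<\varepsilon\le1/8$.

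**Mechanism 1.**

1. Each agent fixes its report $v_i$.
2. The authority draws independent weights $w_i$. Each is $0$ with probability $\varepsilon$, uniform on $(0,1)$ with probability $\varepsilon$, and $1$ otherwise. Call this law $\pi$.
3. The agents compute a minimiser $x(w)$ of $\sum_iw_iv_i$, which is the outcome. Tie-breaking depends only on this weighted sum.
4. Agent $i$ pays $p_i=(K(w_i)-1)\,v_i(x(w))$, where
$$K(0)=1,\qquad K(1)=0,\qquad K(s)=\frac{1-2\varepsilon}{\varepsilon}+\ln\frac1s\quad(0<s<1).$$

An agent that quits has weight zero and pays nothing, but still bears the outcome. Direct integration gives $\mathbb EK=1$ and $\mathbb EK^2=1/\varepsilon-2+3\varepsilon\le1/\varepsilon$. An honest agent $j$ has payoff
$$-\mathbb E[K(w_j)f_j(x)],\tag{3}$$
so it can be harmed only through the outcome that is implemented.

**Remark 1.** As in the time-invariant model of Zhong and Angeli, reports are chosen before the mechanism starts, so they cannot depend on the weights. Any algorithm can be used in step 3. Under Assumption 1, stopping within distance $\delta$ of $x(w)$ changes each payoff by at most $3L\delta$. We analyse exact minimisers.

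### 3.3 A mechanism for time-varying manipulation

Now let an agent choose every message as a function of all it has observed. We assume that the algorithm returns the minimiser when all participants follow it, and some point of $\mathcal X$ otherwise.

Let Assumption 1 hold, fix $x_0\in\mathcal X$, and put
$$D=\frac{4NL^2}{\mu},\qquad\Phi_\alpha(S)=(1-\alpha)S+\frac{\alpha S^2}{2D}.$$
Strong convexity at a midpoint gives $\operatorname{diam}\mathcal X\le4L/\mu$, so all stakes are at most $D/N$.

**Mechanism 2.**

1. With probability $1-\varepsilon$, all agents participate and $\alpha=\varepsilon$. Otherwise one uniformly chosen agent is excluded and $\alpha=1/4$. The draw is public.
2. The participants run the algorithm on the sum of their costs and obtain a point $x$.
3. Each participant declares its saving $f_i(x_0)-f_i(x)$ as a number $a_i\in[-D/N,D/N]$. Let $S$ be the sum of the declarations.
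4. The outcome is $x$ with probability $\Phi_\alpha'(S)$, and $x_0$ otherwise. A participant pays $\Phi_\alpha'(S)a_i-\Phi_\alpha(S)$. An excluded agent pays $NS/\varepsilon$.

## 4. Properties analysis

### 4.1 Truthfulness, participation and efficiency

Write $W=\sum_iw_i$ and $W_{-j}=W-w_j$.

**Lemma 1.** In Mechanism 1, fix $v_{-i}$ and put $G_{-i}=\sum_{l\ne i}w_lv_l$ and $G=w_if_i+G_{-i}$. Let $\tilde x$ be the outcome when agent $i$ reports $v_i$. Then
$$\mathbb Ep_i=\mathbb E\Big[\mathbf 1_{w_i>0}\frac{G_{-i}(\tilde x)-\min G_{-i}}{w_i}\Big],$$
and the loss relative to reporting $f_i$ is
$$\ell=\mathbb E\Big[\mathbf 1_{w_i>0}\frac{G(\tilde x)-\min G}{w_i}\Big].\tag{4}$$

**Proof.** Condition on $w_{-i}$ and let $\tilde x(s)$ be the outcome at $w_i=s$. The function $M(s)=\min(sv_i+G_{-i})$ is concave and Lipschitz, with $M'(s)=v_i(\tilde x(s))$ almost everywhere. For $0<s<1$ we have $\varepsilon K(s)=\mathbb E[\mathbf 1_{w_i>s}/w_i]$. By Fubini's theorem,
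$$\mathbb E[K(w_i)v_i(\tilde x)]=\varepsilon v_i(\tilde x(0))+\mathbb E\Big[\mathbf 1_{w_i>0}\frac{M(w_i)-M(0)}{w_i}\Big].$$
Subtracting $\mathbb Ev_i(\tilde x)$ gives the payment formula. The agent's cost plus payment is therefore
$$\varepsilon f_i(\tilde x(0))+\mathbb E\Big[\mathbf 1_{w_i>0}\frac{G(\tilde x)-\min G_{-i}}{w_i}\Big].\tag{5}$$
The point $\tilde x(0)$ does not depend on $v_i$, and the truthful outcome minimises $G$. This gives (4). $\square$

**Theorem 1.** Mechanism 1 is truthful, its expected payments are non-negative, and truthful participation is at least as good as quitting. It is $5\varepsilon$-efficient under Assumption 1 and $\frac32\varepsilon$-efficient under Assumption 2.

**Proof.** The first two claims follow from Lemma 1. Participation follows from (5), because $\min G-\min G_{-i}\le w_if_i(\tilde x(0))$.

Let $\bar w=\mathbb Ew_i=1-\frac32\varepsilon$. Under truthful reports,
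$$\mathbb E\sum_jw_jf_j(x)\le\bar w\min F.\tag{6}$$
Under Assumption 2 we have $F\le\sum_jw_jf_j$, which proves the claim.

Under Assumption 1 we use the stability argument of Bousquet and Elisseeff (2002). Let $x^j$ be the outcome when $w_j$ is replaced by 1, and put $d_j=f_j(x)-f_j(x^j)$. Optimality of both points gives
$$\tfrac\mu2(1+W_{-j})\|x-x^j\|^2\le(1-w_j)d_j\le L\|x-x^j\|.$$
Hence $0\le d_j\le2L^2/(\mu(1+W_{-j}))$. As $x^j$ is independent of $w_j$, (6) yields
$$\bar w\,(\mathbb EF(x)-\min F)\le\sum_j\mathbb E[(\bar w-w_j)d_j]\le\frac{3\varepsilon L^2}{\mu}\sum_j\mathbb E\frac1{1+W_{-j}}.$$
Since $W_{-j}$ dominates a binomial variable with parameters $N-1$ and $1-2\varepsilon$, each expectation is at most $1/(N(1-2\varepsilon))$. Finally, $3/(\bar w(1-2\varepsilon))\le5$. $\square$

### 4.2 Time-invariant manipulation strategies

In the next two proofs, $x$ and $\tilde x$ are the outcomes when the attacker $i$ is truthful and when it lies, for the same weights.

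**Theorem 2.** Let Assumption 1 hold. In Mechanism 1, every attack on one victim satisfies $\ell\ge\varepsilon H^2/(4b)$. Hence
$$\gamma^*(1,h)\ge\frac{\varepsilon h}{4b}.$$
If the other agents, including the victim, make arbitrary fixed reports, then $\ell\ge\varepsilon H^2/(8b)$.

**Proof.** We have $\tilde x=x$ when $w_i=0$, so all expectations may be restricted to $w_i>0$. By (4) and strong convexity,
$$\mathbb E\big[(W/w_i)\|\tilde x-x\|^2\big]\le2\ell/\mu.\tag{7}$$
For the victim $j$, independence and exchangeability of the weights give
$$\mathbb E[K(w_j)^2w_i/W]\le\mathbb EK^2\cdot\mathbb E[w_i/W_{-j}]\le\frac1{\varepsilon(N-1)}\le\frac2{\varepsilon N}.$$
By (3), $|H|\le L\,\mathbb E[K(w_j)\|\tilde x-x\|]$. The Cauchy–Schwarz inequality now gives $H^2\le4b\ell/\varepsilon$.

A victim that reports $v_j$ bears $f_j+(K-1)v_j$, which is $L(K+2)$-Lipschitz. Since $\mathbb E(K+2)^2\le2/\varepsilon$, the same argument proves the last claim. $\square$

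Thus a costless lie changes nobody's payoff. For agents whose malice only breaks ties, which is the model of Zhong and Angeli, truthful reporting is dominant without any gradient check.

Without strong convexity, an almost free lie can move the outcome arbitrarily far. The next theorem shows that substantial harm is still costly.

**Theorem 3.** Let Assumption 2 hold and put $\rho=1/\varepsilon+\sqrt{k/\varepsilon}$. In Mechanism 1, every attack with $|J|\le k$ and $H>2\varepsilon k$ satisfies
$$\ell\ge\frac{(H-2\varepsilon k)^2}{2k\rho}.$$
Hence, for $h\ge4\varepsilon$,
$$\gamma^*(k,h)\ge\frac h{16}\min\Big\{\varepsilon,\sqrt{\varepsilon/k}\Big\}.$$

**Proof.** Constants affect neither minimisers nor cost differences, so in the analysis we shift each $f_j$, $j\in J$, to take values in $[0,1]$. Let $I_j=\varepsilon^{-1}\mathbf 1_{0<w_j<1}$ and
$$A=\sum_{j\in J}\mathbb E\big[I_j(f_j(\tilde x)-f_j(x))\big].$$
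The variable $K(w_j)-(1-2\varepsilon)I_j$ is non-negative with mean $2\varepsilon$. So (3) gives $H\le(1-2\varepsilon)A+2\varepsilon k$, and therefore $A\ge H-2\varepsilon k$.

We compare $w$ with a vector in which all victims have slightly smaller weights. Write $w_j=Q(z_j)$, where $z_j$ is uniform on $[0,1]$ and $Q(z)$ is $(z-\varepsilon)/\varepsilon$ clipped to $[0,1]$. For $0\le t\le\varepsilon$, let $w^t_j=Q(z_j-t)$ for $j\in J$, and leave the other weights unchanged. Put $M(w)=\min\sum_lw_lf_l$ and $m(t)=\mathbb EM(w^t)$.

We have $M(w^t)\le\sum_lw^t_lf_l(\tilde x)$. By (4) and $w_i\le1$, we also have $\mathbb E\sum_lw_lf_l(\tilde x)\le m(0)+\ell$. Thus
$$\sum_{j\in J}\mathbb E[(w_j-w^t_j)f_j(\tilde x)]\le\ell+m(0)-m(t).$$
The difference $w_j-w_j^t$ is at least $tI_j$, except when $\varepsilon<z_j<\varepsilon+t$. The shortfall has expectation $t^2/(2\varepsilon)$. Consequently
$$t\sum_{j\in J}\mathbb E[I_jf_j(\tilde x)]\le\ell+\frac{kt^2}{2\varepsilon}+m(0)-m(t).\tag{8}$$

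The law $\pi_t$ of $w^t_j$ is obtained from $\pi$ by moving mass $t$ from 1 to 0. Differentiating the product measure, as in the formula of Russo (1981), gives $-m'(t)=\mathbb EZ(w^t)$, where
$$Z(w)=\sum_{j\in J}\big(M(1,w_{-j})-M(0,w_{-j})\big)=\sum_{j\in J}\int_0^1f_j(x(s,w_{-j}))\,ds.$$
In particular $0\le Z\le k$ and $\mathbb EZ(w)=\sum_{j\in J}\mathbb E[I_jf_j(x)]$. Moreover,
$$\mathrm{KL}(\pi_t\|\pi)\le\chi^2(\pi_t\|\pi)=\frac{t^2}\varepsilon+\frac{t^2}{1-2\varepsilon}\le\frac{2t^2}\varepsilon.$$
By Pinsker's inequality, the laws of $w^t$ and $w$ are within $t\sqrt{k/\varepsilon}$ in total variation. Integrating in $t$,
$$m(0)-m(t)\le t\sum_{j\in J}\mathbb E[I_jf_j(x)]+\tfrac12kt^2\sqrt{k/\varepsilon}.$$
With (8), this gives $\ell\ge tA-\frac12k\rho t^2$. Take $t=(H-2\varepsilon k)/(k\rho)$, which is at most $\varepsilon$ because $H\le k$. This proves the first bound. If $H\ge kh\ge4\varepsilon k$, it gives $\ell/H\ge h/(8\rho)$. $\square$

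We next let all agents be malicious at once.

**Theorem 4.** Let Assumption 1 hold. Restrict costs and reports to a class of functions with $\beta$-Lipschitz gradients whose convex combinations all have interior minimisers. In Mechanism 1, let agent $i$ maximise its payoff minus $\sum_{j\ne i}\gamma_{ij}$ times the payoff of $j$, where $\sum_j|\gamma_{ij}|\le\gamma$. At every pure or mixed Nash equilibrium,
$$\mathbb E\|x-x^\circ\|\le\frac{4\beta L\gamma}{\mu^2\sqrt\varepsilon}.$$
Here $x$ is the outcome, and $x^\circ$ is the outcome of truthful reports with the same weights.

**Proof.** Let $x^i$ be the outcome if $i$ alone switches to the truth, and let $\ell_i$ be its expected loss from not switching. Equilibrium, Theorem 2 and Jensen's inequality give $\ell_i\le\gamma\sqrt{8b\ell_i/\varepsilon}$. So $\ell_i\le8\gamma^2b/\varepsilon$. By (7) and Cauchy–Schwarz,
$$\mathbb E\|x-x^i\|\le\sqrt{\frac{2\ell_i}{\mu N}}\le\frac{4L\gamma}{\mu N\sqrt\varepsilon}.$$

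Suppose $W>0$, since otherwise all these outcomes coincide. The gradient of $w_if_i+\sum_{l\ne i}w_lv_l$ vanishes at $x^i$. At $x$ it equals $w_i(\nabla f_i-\nabla v_i)(x)$, which therefore has norm at most $\beta W\|x-x^i\|$. These vectors sum to $\sum_iw_i\nabla f_i(x)$, whose norm is at least $\mu W\|x-x^\circ\|$. Hence $\|x-x^\circ\|\le(\beta/\mu)\sum_i\|x-x^i\|$. $\square$

### 4.3 Time-varying manipulation strategies

**Theorem 5.** Let Assumption 1 hold. Under honest play, Mechanism 2 is $8N\varepsilon$-efficient and its expected payments are within $C\varepsilon D$ of the VCG payments. Suppose that one agent deviates arbitrarily while the others are honest. Then its loss and the harm to any one victim satisfy
$$\ell\ge\frac{\varepsilon H^2}{121\,ND}.$$
In particular, honest play is an ex-post equilibrium.

**Proof.** Under honest play $S\ge0$. So with probability at least $1-2\varepsilon$, all agents participate and the social optimum is implemented. The expected excess cost is thus at most $2\varepsilon D$.

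When all participate, agent $j$ pays $a_j-S+O(\varepsilon D)$. Its own exclusion contributes the others' maximal total saving to its expected payment. Other exclusions contribute $O(\varepsilon D)$. The sum is the VCG payment up to $O(\varepsilon D)$.

An excluded attacker has no effect. Fix a draw in which the attacker $i$ participates. Let $S_x$ be the participants' true total saving at $x$, and let $S^*$ be its maximum. Given $x$ and $S$, an honest participant $j$ has payoff $-f_j(x_0)+\Phi_\alpha(S)$. The attacker has payoff $-f_i(x_0)+\Phi_\alpha(S)+\Phi_\alpha'(S)(S_x-S)$, so its loss is
$$\lambda=\Phi_\alpha(S^*)-\Phi_\alpha(S_x)+\frac{\alpha(S-S_x)^2}{2D}.$$
Since $\Phi_\alpha'\ge1/2$ and $0\le S^*-S_x\le D$,
$$\lambda\ge\frac{S^*-S_x}2,\qquad\lambda\ge\frac{\alpha(S-S^*)^2}{4D}.\tag{9}$$

A participating victim loses at most $|S-S^*|$. As $\alpha\ge\varepsilon$, these draws contribute at most $2\sqrt{D\ell/\varepsilon}$ to $|H|$.

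The victim is excluded with probability $\varepsilon/N$, so the conditional mean of $\lambda$ in that draw is at most $N\ell/\varepsilon$. Its payment, multiplied by this probability, changes by $|S-S^*|\le4\sqrt{D\lambda}$. The change in $\Phi_\alpha'$ alters its cost by at most the same amount. By (9) and strong convexity, the displacement of $x$ alters its cost by at most $2L\sqrt{\lambda/\mu}\le\sqrt{D\lambda}$. This draw therefore contributes at most $9\sqrt{ND\ell/\varepsilon}$. $\square$

### 4.4 Limits for all truthful mechanisms

Consider a truthful mechanism and profiles $f,f'$ that differ only for agent $i$, with outcomes $x,x'$. Either type of agent $i$ can imitate the other. Payments cancel in the sum of the two losses, which is
$$\Lambda=\mathbb E(f_i'-f_i)(x)-\mathbb E(f_i'-f_i)(x').\tag{10}$$
For a set $J$ of at most $k$ admissible victims, put $\Delta=\sum_{j\in J}|U_j(f')-U_j(f)|$.

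**Lemma 2.** Suppose that a random such pair has $\mathbb E\Delta\ge m>0$ and $\mathbb E\Lambda\le\lambda$, where $\lambda>0$. Then some attack with at most $k$ victims has $H\ge m/4$ and $\ell/H\le4\lambda/m$.

**Proof.** Comparing expectations, some realisation has $\Delta\ge m/2+m\Lambda/(2\lambda)$. In one of the two directions, the agents whose payoffs decrease lose at least $\Delta/2$ in total. The attacker's loss is at most $\Lambda$, since both losses are non-negative. $\square$

**Theorem 6.** Every truthful $\varepsilon$-efficient mechanism satisfies the following bounds.

**(a)** Under Assumption 1, let $\mathcal X$ be the ball of radius $L/(2\mu)$ about the origin, and put $d=\min\{n,\lfloor N/2\rfloor\}$. If $\varepsilon N/d\le c$ and $h\le cb$, then
$$\gamma^*(1,h)\le C\,\frac Nd\,\frac{\varepsilon h}b.$$

**(b)** Under Assumption 2, let $\mathcal X=[-2,3]^k$ and $N>k$. If $\varepsilon,h\le c$, then $\gamma^*(k,h)\le C\varepsilon h$.

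**Proof.** The attacker will misreport its slope on an interval that the outcome rarely crosses. By (1), the victim's payoff must depend on that slope when the optimum lies on one side of the interval or the other.

*Step 1: instances.* Let $\psi(y)$ be $y$ clipped to $[0,1]$. For $\theta\in[0,1]$, the function $\chi_\theta(y)=\theta\psi(y)+\max\{y-1,0\}$ is convex and 1-Lipschitz. For $a\in[-2,4]$, let $y^*(a,\theta)\in[-2,3]$ minimise $y^2/2+\chi_\theta(y)-ay$.

On $I_0=[-2,-1]$ we have $y^*=a$, and on $I_1=[3,4]$ we have $y^*=a-1$. For $a\in I=I_0\cup I_1$, the value $\psi(y^*)$ is therefore independent of $\theta$, and
$$|\psi(y)-\psi(y^*)|\le(y-y^*)^2.\tag{11}$$
The minimum value has derivative $-y^*$ in $a$. It is independent of $\theta$ on $I_0$, and equals $\theta$ plus a function of $a$ on $I_1$. Hence, for some function $\varphi$,
$$\int_a^{a+5}y^*(s,\theta)\,ds=\varphi(a)-\theta\qquad(a\in I_0).\tag{12}$$

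In case (a), put $k=1$, $B=b/64$ and $y_j=8\mu Nx_j/L$. Give every agent the cost $\mu\|x\|^2/2$. For $j\le d$, add $-Ba_jy_j$ to the cost of agent $j$ and $B\chi_{\theta_j}(y_j)$ to that of agent $d+j$. These costs belong to $\mathcal V$, and their unconstrained social optimum lies in $\mathcal X$.

In case (b), put $d=k$, $B=1/20$ and $y=x$. Take
$$f_j=-B(a_jy_j+12)\quad(j\le k),\qquad f_{k+1}=B\sum_{j\le k}\big(y_j^2/2+\chi_{\theta_j}(y_j)-8\big),$$
and let all other costs be zero. The costs are non-positive, the first $k$ stakes are at most 1, and $|\min F|\le32Bk$.

In both cases $F(x)-\min F\ge\frac B2\sum_{j\le d}(y_j-y_j^*)^2$. Efficiency implies
$$\sum_{j\le d}\mathbb E(y_j-y_j^*)^2\le\delta d,$$
with $\delta=128\varepsilon N/d$ in (a) and $\delta=64\varepsilon$ in (b). Choose $c$ so that $\delta\le10^{-5}$ and $\eta:=48h/B\le1/4$.

*Step 2: a random pair of profiles.* Independently for each $j\le d$, draw a uniform $a_j\in[-2,4]$, a fair coin, a uniform sign $s_j$, and $t_j$ with the symmetric triangular density $\kappa$ on $[1/4,3/4]$. On heads put $\theta_j=t_j-s_j\eta$. On tails let $\theta_j$ be uniform on $[0,1]$. The density of $(a_j,\theta_j)$ is then at least $1/12$.

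Let $e_j=\mathbb E(y_j-y_j^*)^2$ under this law. Let $J$ consist of the $k$ indices with smallest $e_j$, so that $\sum_Je_j\le\delta k$. Call $j\in J$ *active* if its coin shows heads and $a_j\in I$. Put $\theta'_j=t_j+s_j\eta$ for active $j$, and $\theta'_j=\theta_j$ otherwise. The profiles $(a,\theta)$ and $(a,\theta')$ differ for one agent only and have the same product law.

Fix $j\in J$. Let $\bar U,\bar y,\bar\psi,\bar e$ be the conditional means of $U_j$, $y_j$, $\psi(y_j)$ and $(y_j-y_j^*)^2$, given $(a_j,\theta_j)=(a,\theta)$. Then $\iint\bar e\le12e_j$. For a function $g$ of $\theta$, define
$$\mathcal Dg=\mathbb E[g(t_j+\eta)-g(t_j-\eta)]=\int_0^1g(\theta)\big(\kappa(\theta-\eta)-\kappa(\theta+\eta)\big)\,d\theta.$$
This functional vanishes on constants and equals $2\eta$ on the identity. As $\kappa$ is 16-Lipschitz, $|\mathcal Dg|\le32\eta\|g\|_1$.

Let $P$ and $P'$ be the values of a bounded function at the two profiles, and let $\bar P$ be its conditional mean as above. Given the draws for coordinate $j$, the other coordinates have the same law in both profiles. So
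$$\mathbb E\big[\mathbf 1_{j\text{ active}}\,s_j(P'-P)\mid a_j=a\big]=\tfrac12\mathcal D\bar P(a,\cdot)\qquad(a\in I).\tag{13}$$
We may apply this to $U_j$. Indeed, there is nothing to prove if $\gamma^*=0$. Otherwise (1), (10) and Definition 4 bound the change in $U_j$ when any one agent changes type, so $U_j$ is bounded on the family.

*Step 3: the loss is small.* By (10), (13) and (11),
$$\mathbb E\Lambda\le\sum_{j\in J}\frac{B\eta}6\int_I|\mathcal D\bar\psi|\,da\le\sum_{j\in J}\frac{B\eta}6\cdot32\eta\cdot12e_j\le64B\eta^2\delta k.$$

*Step 4: the harm is large.* For $a\in I_0$, equations (1) and (12) give
$$\bar U(a+5,\theta)-\bar U(a,\theta)=B\int_a^{a+5}\bar y(s,\theta)\,ds=B\big(\varphi(a)-\theta+r_a(\theta)\big),$$
where $\|r_a\|_1\le\iint\sqrt{\bar e}\le9\sqrt{e_j}$. By (13) and the triangle inequality,
$$\mathbb E|U_j'-U_j|\ge\frac1{12}\int_I|\mathcal D\bar U|\,da\ge\frac{B\eta}{12}\big(2-288\sqrt{e_j}\big).$$
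Summing over $J$ and using $288\sqrt\delta\le1$ gives $\mathbb E\Delta\ge B\eta k/12=4kh$. Lemma 2 now provides an attack with $H\ge kh$ and $\ell/H\le3072\,\eta\delta$. $\square$

Part (a) matches Theorem 2 when $n\ge N/2$. It also applies to protocols in which honest play is an ex-post equilibrium, because playing honestly with a false cost is an available deviation. So Theorem 5 has the optimal order in $\varepsilon$ and $h$ for fixed $N$.

Part (b) matches Theorem 3 when $k\le1/\varepsilon$ and $h\ge4\varepsilon$. Letting $\varepsilon\to0$ shows that, on these domains and for small $h$, every exactly efficient truthful mechanism has threshold zero.

### 4.5 Limits for many victims

Theorem 3 weakens beyond $1/\varepsilon$ victims. We show that this is unavoidable in the following class.

**Definition 5 (Randomised Affine Minimiser).** Let $\mathcal X$ be finite. Such a mechanism draws, independently of the reports, weights $w_i\ge0$ with sum 1 and offsets $o:\mathcal X\to[0,\infty]$ with minimum 0. It then selects a minimiser of $\sum_iw_iv_i+o$.

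The joint law, the tie-breaking and the payments are arbitrary. The class contains VCG, Mechanism 1, random reserves, random restrictions of the range, and the exponential mechanism (through Gumbel offsets). For unrestricted real costs, affine minimisers are the only deterministic truthful rules with at least three outcomes (Roberts, 1979).

We first neutralise the offsets by using many copies of each outcome.

**Lemma 3.** Let $Y$ be finite, $R\ge1$ and $0<\zeta<1$. There is $m_0$ with the following property. For every randomised affine minimiser with $|\mathcal X|\ge m_0$, one can label some points of $\mathcal X$ by elements of $Y$, using every label, and find an event $E$ determined by $(w,o)$, such that:

- $\mathbb P(E)\ge0.99$.
- Suppose all benefits lie in $[0,R]$, depend only on the label, and vanish on unlabelled points. Then, on $E$, either the outcome is unlabelled or its label maximises the weighted benefit over $Y$ within $\zeta$.

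**Proof.** For $S\subset\mathcal X$, let $o(S)=\min\{R+1,\min_So\}$. Let $S_p$ contain each point independently with probability $p$. The function $g(p)=\mathbb E\,o(S_p)$ is monotone, with values in $[0,R+1]$. So for any integer $t_0\ge1$, some $p=|Y|^{-t}$ with $0\le t<t_0$ satisfies $g(p/|Y|)-g(p)\le(R+1)/t_0$.

Label the points of $S_p$ independently and uniformly. The class $S^y\subset S_p$ of each label has the law of $S_{p/|Y|}$. Let $E$ be the event that $o(S^y)\le o(S_p)+\zeta$ for all $y$. By Markov's inequality, $E$ fails with probability at most $|Y|(R+1)/(t_0\zeta)$. Choose $t_0$ to make this at most $1/400$. Then choose $m_0$ so that all labels occur with probability above $1/2$. Some labelling then uses all labels and has $\mathbb P(E)\ge0.99$.

The selected point $x$ has $o(x)\le R$, by comparison with a point of zero offset. If $x$ is labelled and $E$ holds, every class contains a point with offset at most $o(x)+\zeta$. Comparing $x$ with these points proves the claim. $\square$

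Now take $N=k+1$, $\varepsilon\le1/50$, $R=1000k$ and $\zeta=\varepsilon/(10k)$. The labels are $(\sigma,y)\in Y=\{\pm1\}\times\{0,1\}^k$. Let
$$A=E\cap\{w_N\ge1/(10k)\},\qquad\omega_j=w_j/w_N.$$
On $A$, a labelled outcome maximises the $\omega$-weighted benefit within $\varepsilon$.

**Lemma 4.** If the mechanism is $\varepsilon$-efficient under Assumption 2, then $\mathbb P(A^c)\le0.01+2\varepsilon$ and
$$\sum_{j\le k}\mathbb P(A,\ \omega_j>2)\le6\varepsilon k,\qquad\mathbb E\Big[\mathbf 1_A\sum_{j\le k}\min\{(\omega_j-1)^2,1\}\Big]\le12\varepsilon k.$$

**Proof.** Give each $j\le k$ the benefit $\mathbf 1_{\sigma=1}$, and agent $N$ the benefit $4k\mathbf 1_{\sigma=-1}$. On $E\setminus A$ the outcome is unlabelled or has $\sigma=1$, so it loses at least three quarters of the optimum. Hence $\mathbb P(E\setminus A)\le2\varepsilon$.

Next give agent $j$ the benefit $y_j$, and agent $N$ the benefit $(1+s)\sum_j(1-y_j)$, where $0<s\le1/2$. On $A$, every $j$ with $\omega_j>1+s+\varepsilon$ has $y_j=1$, which loses $s$, unless the outcome is unlabelled, which loses everything. So the expected number of such $j$ on $A$ is at most $2\varepsilon k/s$. Replacing $1+s$ by $1-s$ bounds the expected number with $\omega_j<1-s-\varepsilon$ by $\varepsilon k/s$.

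Taking $s=t/2$ gives
$$\sum_{j\le k}\mathbb P(A,\ |\omega_j-1|>t)\le6\varepsilon k/t$$
for $2\varepsilon\le t\le1$. For smaller $t$ this bound is trivial. Evaluate it at $t=1$, and integrate it against $2t\,dt$ on $[0,1]$. $\square$

**Theorem 7.** Let Assumption 2 hold, with $N=k+1$, $\varepsilon\le1/50$, $k\ge1/\varepsilon$ and $h\le1/72$. Let $\mathcal X$ be finite and sufficiently large in terms of $k$ and $\varepsilon$. Every truthful $\varepsilon$-efficient randomised affine minimiser has
$$\gamma^*(k,h)\le Ch\sqrt{\varepsilon/k}.$$

**Proof.** Use the labelling above and put $T=200\sqrt{\varepsilon k}\ge200$. For $\theta\in[-1,1]^k$ and $|\tau|\le k+4T$, define benefits on labelled points by
$$-3f_j=1+(1-y_j)\sigma\theta_j+2y_j,\qquad-3f_N=8k+4T+\sigma\tau-7\sum_jy_j.$$
These lie in $[0,R]$, and the first $k$ stakes are at most 1. Set $\sigma=0$ and $y=0$ on unlabelled points. By efficiency, the outcome is unlabelled with probability at most $\varepsilon$.

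*Step 1: the sign $\sigma$ flips over a short interval of $\tau$.* The option $y_j$ makes an agent with a large weight indifferent to $\sigma$. Precisely, let
$$d(\omega,\theta)=\max\{\omega\theta,2\omega-7\}-\max\{-\omega\theta,2\omega-7\}.$$
This function is odd in $\theta$, lies in $[0,5]$ for $\theta\ge0$, and equals $2\omega\theta$ for $\omega\le2$. Hence $|d(\omega,\theta)-2\theta|\le5\min\{|\omega-1|,1\}$.

The best $\omega$-weighted benefit with $\sigma=1$ exceeds the best with $\sigma=-1$ by
$$\tfrac13\Big(2\tau+\sum_ld(\omega_l,\theta_l)\Big).\tag{14}$$
If $\omega_j\le2$, then $y_j=0$ is better than $y_j=1$ by at least $1/3$.

Fix $j$, and let the $\theta_l$, $l\ne j$, be independent uniform signs. Put $\Theta_j=\sum_{l\ne j}\theta_l$ and $Z_j=\sum_{l\ne j}(d(\omega_l,\theta_l)-2\theta_l)$. Given the weights, the terms of $Z_j$ are independent with mean zero. By Lemma 4, $\mathbb E[\mathbf 1_AZ_j^2]\le300\varepsilon k$, so $\mathbb P(A,\ |Z_j|>T)\le0.01$.

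Suppose that $A$ holds, $|Z_j|\le T$, $\omega_j\le2$, and the outcome is labelled. By (14), whatever $\theta_j$ is, $(1-y_j)\sigma$ equals $1$ if $\tau\ge T-\Theta_j$, and equals $-1$ if $\tau\le-T-\Theta_j$. Averaged over $j$, these conditions fail with probability at most $0.02+9\varepsilon\le1/4$.

*Step 2: the flip changes many payoffs.* Let $q=\lfloor1/(72h)\rfloor$ and consider the lattice $(T/q)\mathbb Z$. Let $\tau_j^+$ be the least lattice point that is at least $T-\Theta_j$. Let $\tau_j^-$ be the greatest that is at most $-T-\Theta_j$. Neither depends on $\theta_j$.

For each fixed $\theta_j$, average over $j$, over $\theta_{-j}$ and over the mechanism. By Step 1, the mean of $(1-y_j)\sigma/3$ is at least $1/6$ at $\tau_j^+$ and at most $-1/6$ at $\tau_j^-$. Applying (1) on $\theta_j\in[-1,1]$ gives
$$\frac1k\sum_j\mathbb E\Big[U_j(\theta,\tau_j^+)-U_j(\theta,\tau_j^-)\Big]_{\theta_j=-1}^{\theta_j=1}\ge\frac23.$$
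So, for $\theta$ uniform on $\{\pm1\}^k$,
$$\sum_j\mathbb E\,|U_j(\theta,\tau_j^+)-U_j(\theta,\tau_j^-)|\ge k/3.\tag{15}$$

*Step 3: a cheap attack.* Given $\theta$, take the $6q$ lattice steps within $3T$ of a lattice point nearest to $-\sum_l\theta_l$. This window contains every $\tau_j^\pm$ and lies within $|\tau|\le k+4T$. Choose one step uniformly. Its endpoints give two profiles that differ only for agent $N$.

By (15) and the triangle inequality, $\mathbb E\Delta\ge k/(18q)$. By (10), $\Lambda$ is $T/(3q)$ times the increase of $\mathbb E\sigma$ over the step. These increases sum to at most 2 over the window, so $\mathbb E\Lambda\le T/(9q^2)$. Lemma 2 provides an attack with
$$H\ge\frac k{72q}\ge kh,\qquad\frac\ell H\le\frac{8T}{qk}\le Ch\sqrt{\varepsilon/k}.\qquad\square$$

## 5. Illustrative example

We apply Mechanism 1 to the attack (2). The lie changes the outcome exactly when $w_2<w_1$. It then moves the outcome from $0$ to $-u$, where $u=(w_1-w_2)/(2(w_1+w_2))$.

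To leading order in $\varepsilon$ we may take $w_1=1$. Equation (3) gives
$$H=\int_0^1\Big(\frac1{(1+s)^2}-\frac14\Big)ds+O(\varepsilon)=\frac14+O(\varepsilon),$$
which is essentially the harm under VCG. The attack is no longer free, since (4) gives
$$\ell=\varepsilon\Big[\frac34+\int_0^1\Big(\frac1{1+s}-\frac{1+s}4\Big)ds\Big]+O(\varepsilon^2)=\Big(\frac38+\ln2\Big)\varepsilon+O(\varepsilon^2).$$
Agent 1 raised the victim's bill by claiming to like negative outcomes, and the mechanism now occasionally selects them.

## 6. Future Work and Conclusion

Three gaps remain. Theorem 7 covers randomised affine minimisers only, and we have not proved it for all truthful mechanisms. The dependence on $N$ in Theorem 5 is not matched by a lower bound. Theorem 4 needs smoothness, so for non-smooth costs our guarantees concern one deviating agent at a time. All results concern expected payoffs and assume risk-neutral agents.

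Exact efficiency is incompatible with charging for malice, but a small sacrifice of efficiency buys deterrence in proportion. For one victim with strongly convex costs, the best threshold has order $\varepsilon h\mu N/L^2$ in dimension at least $N/2$. For arbitrary costs and small $h\ge4\varepsilon$, it has order $\varepsilon h$ up to $1/\varepsilon$ victims, and order $h\sqrt{\varepsilon/k}$ beyond that among randomised affine minimisers. One randomly weighted run of the optimisation algorithm attains all three.
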